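# The best and the worst pool sizes for a binary search scheme of group testing

Claude

*Autonomous unpublished manuscript*

**Abstract**

Each of $N$ specimens is contaminated with probability $p=1-q\in(0,1)$, independently of the rest, and pooled tests are free of errors. Papanicolaou analyzed the number $T(N)$ of tests used by the scheme which halves every contaminated pool. He asked whether the limit $\alpha_1(q)$ of $\mathbb E[T(N)]/N$ along the powers of 2 is the upper limit over all $N$, and he guessed that the size minimizing $\mathbb E[T(N)]/N$ is asymptotic to a constant times $1/p$.

We determine how far the choice of the pool size can improve this scheme. Our main result is that, for every $p$, each optimal size is the floor or the ceiling of $2^k/3$, $5\cdot 2^k/3$ or $7\cdot 2^k/3$ for some $k$. All three families occur, and the guess is false. We also prove the lower bound $\mathbb E[T(N)]/N>\alpha_1(q)-\ln(1/q)$ for all $N$, which is attained to within $0.29\ln(1/q)$ when $p\le(3-\sqrt5)/2$. Finally, we answer the question on the upper limit affirmatively for every $p$.

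## 1 Introduction

We wish to find all contaminated specimens in a batch of $N$. Each specimen is contaminated with probability $p\in(0,1)$, independently of the others, and we write $q:=1-p$. A test of a pool tells, without error, whether the pool contains a contaminated specimen.

The binary search scheme of Papanicolaou [9] begins by testing the whole batch. A contaminated pool of size $n\ge2$ is divided into parts of sizes $\lfloor n/2\rfloor$ and $\lceil n/2\rceil$, which are treated in this order by the same rule. When the first part is clean, the second is divided without being tested. Let $T(N)$ be the number of tests and $\mu(N):=\mathbb E[T(N)]$. By [9, Theorem 4], $\mu(1)=1$ and

$$\mu(N)=\mu(\lfloor N/2\rfloor)+\mu(\lceil N/2\rceil)+t(N),\qquad t(N):=1-q^N-q^{\lfloor N/2\rfloor},\quad N\ge2. \tag{1.1}$$

It is also shown in [9] that, for odd $M$, the ratio $\mu(N)/N$ has a limit $\alpha_M(q)$ along $N=2^nM$. For $M=1$,

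$$\alpha_1(q)=2-\frac q2-\frac32\sum_{k\ge1}\frac{q^{2^k}}{2^k},\qquad \alpha_1(q^2)=2\alpha_1(q)+q^2+q-2. \tag{1.2}$$

A large population can be cut into batches of any sizes we like. The best possible cost per specimen is therefore

$$\lambda(q):=\inf_{N\ge1}\mu(N)/N, \tag{1.3}$$

and we call $m$ an *optimal size* if $\mu(m)/m=\lambda(q)$. Two problems about $\mu(N)/N$ are left open in [9]. The first is whether $\limsup_N\mu(N)/N=\alpha_1(q)$. The second is the behavior of the optimal size, which, on the basis of tables and a heuristic, is expected there to increase as $p$ decreases and to be asymptotic to a constant times $1/p$. The sequel [10] proves that $\mu(N)=\frac{3a}2\log_2N+O(1)$ when $p=a/N$. This does not locate the optimal size, which depends on the $O(1)$ term.

Optimal sizes are known for several other procedures. Samuels [11] found them for Dorfman's procedure [4], and Čižikovienė and Skorniakov [3] for the modified Dorfman and Sterrett procedures. In these cases the answer is, up to a bounded error, a smooth function of $p$. For the nested pools of Armendáriz et al. [2] it is built from powers of 3. If the splits themselves may be chosen freely, one arrives at a different problem, treated by dynamic programming in [12] and [13]. Our lower bounds concern the halving scheme only.

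Our use of linear interpolation in (1.1) follows Hwang, Janson and Tsai [6], whose theory describes the periodic fluctuations of such recursions. The connection between halving trees and the Takagi function is known (see, e.g., Monroe [8]). The idea of treating two consecutive levels together comes from Kahane's determination [7] of the maximum of that function, and Han and Schied [5] study the extrema of related series. In our problem the weight of a level varies with both $N$ and $q$, and the minimization is over integers, so these results do not apply directly.

Section 2 treats the worst sizes. Theorem 1 bounds $\mu(N)$ from both sides, and Corollary 1 settles the first problem. Theorem 2 shows that, for uncountably many $q\le1/2$, the lower limit is none of the $\alpha_M(q)$. Section 3 treats the best sizes. Theorem 3 is the lower bound for $\lambda(q)$. Theorem 4, the main result, confines the optimal sizes to three explicit families. Theorems 5 and 6 confirm the expected monotonicity, show that all three families are needed, and disprove the expected asymptotics. Two auxiliary computations are placed in an appendix (Section 4).

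Throughout, $\theta:=\ln(1/q)$ and $\phi:=(1+\sqrt5)/2$, so that $\ln\phi=0.4812\ldots$.

## 2 The worst pool sizes

### 2.1 The expectation of $T(N)$

Define $D(N)$ by

$$\mu(N)=N\alpha_1(q)+1-\alpha_1(q^N)-D(N). \tag{2.1}$$

**Theorem 1.** For all $q\in(0,1)$ and $N\ge1$ we have $0\le D(N)\le pN/5$. Moreover, $D(N)=0$ if and only if $N$ is a power of 2.

*Proof.* Put $x_k:=q^{2^k}$. Substituting (2.1) in (1.1) and using (1.2), we get $D(1)=0$ and, for $n\ge1$,

$$D(2n)=2D(n),\qquad D(2n+1)=D(n)+D(n+1)+e(n), \tag{2.2}$$

where

$$\begin{aligned}e(n)&=q^{2n+1}+q^n-2+\alpha_1(q^n)+\alpha_1(q^{n+1})-\alpha_1(q^{2n+1})\\&=\frac p2q^n-\frac34\sum_{k\ge0}2^{-k}x_k^{2n}(1-x_k)^2.\end{aligned} \tag{2.3}$$

The function $h(x)=x(1-x)$ satisfies $h(x)-\frac12h(x^2)=\frac12x(1-x)^2(2+x)$. Telescoping gives $pq=\frac12\sum_{k\ge0}2^{-k}x_k(1-x_k)^2(2+x_k)$, and hence

$$e(1)=\frac12\sum_{k\ge0}2^{-k}x_k(1-x_k)^3>0. \tag{2.4}$$

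Since $x_k^{2n}\le q^{n-1}x_k^2$, formula (2.3) yields

$$0<q^{n-1}e(1)\le e(n)\le \frac p2q^n. \tag{2.5}$$

The lower bound and its equality case now follow from (2.2).

For the upper bound, use $1-x_k\le2^kp$ in (2.4) to get

$$e(1)\le\frac p2\sum_{k\ge0}(x_k-x_{k+1})(1-x_k)\le\frac p2\int_0^1(1-x)\,dx=\frac p4.$$

We claim that $D(N)\le p(N/5-1/4)$ for odd $N\ge3$, and $D(N)\le p(N/5-1/2)$ for even $N\ge4$. This holds for $D(3)=e(1)$, $D(4)=0$ and $D(5)=e(1)+e(2)$. For $N\ge6$ it follows by induction from (2.2), because $e(n)\le p/2$ and one of $n,n+1$ is even. ■

Let $q_\infty\in(0.775,0.776)$ be the root of $\alpha_1(q)=1$, found in [9].

**Corollary 1.** For every $q\in(0,1)$,

$$\limsup_N\mu(N)/N=\alpha_1(q),\qquad\text{and}\qquad \alpha_M(q)<\alpha_1(q)\ \text{ for all odd } M\ge3.$$

Furthermore, $\mu(N)<N$ holds for all $N\ge2$ if and only if $q\ge q_\infty$.

*Proof.* Since $\alpha_1$ is bounded, (2.1) gives $\mu(N)/N=\alpha_1(q)-D(N)/N+O(1/N)$. In particular, $\alpha_M(q)=\alpha_1(q)-D(M)/M$. The first two assertions follow from Theorem 1.

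By (1.1), $\mu(N)$ is nonincreasing in $q$. At $q=q_\infty$ and for $N\ge2$ we have $\mu(N)\le N+1-\alpha_1(q_\infty^N)<N$, as $\alpha_1$ is strictly decreasing. If $q<q_\infty$, then $\mu(2^n)>2^n$ for large $n$. ■

Thus the cutoff $p\approx0.224$, derived in [9] for powers of 2, is valid for all sizes.

### 2.2 The lower limit of $\mu(N)/N$ as $N\to\infty$

One might expect the lower limit also to be attained along some sequence $2^nM$. This is not always so.

**Theorem 2.** There are uncountably many $q\in(0,1/2]$ such that $\liminf_N\mu(N)/N<\alpha_M(q)$ for every odd $M$.

*Proof.* Let $\|x\|$ be the distance from $x$ to the nearest integer, and set

$$D_*(x):=\sum_{j\ge0}2^{-j}e(\lfloor2^jx\rfloor)\,\|2^jx\|,\qquad1\le x\le2. \tag{2.6}$$

This function is continuous in $(x,q)$. By (2.2), $D_*(N/2^j)=D(N)/2^j$ whenever $2^j\le N\le2^{j+1}$. Hence the numbers $\alpha_M(q)$ are the values of $\alpha_1(q)-D_*(x)/x$ at dyadic rationals, while the lower limit is the minimum of this function on $[1,2]$.

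Let $q\le1/2$. The expression $p/q-\frac32p^2$ increases with $p$ for $p\ge1/2$, so (2.3) gives

$$\frac{2e(1)}{q^2}\ge\frac pq-\frac32p^2-\frac34\left[q^2(1-q^2)^2+q^6\right]\ge\frac58-\frac34\cdot\frac{10}{64}>\frac12.$$

By (2.5), $2e(n)>q^{2n}/2\ge\sum_{i\ge2n}e(i)$.

At the point $x=(2n+1)/2^{j+1}$, the terms of (2.6) with index below $j$ are locally linear. The $j$-th term lowers the slope by $2e(n)$. The later terms together raise it by

$$\sum_{i\ge0}\left[e\big(2^i(2n+1)-1\big)+e\big(2^i(2n+1)\big)\right]\le\sum_{i\ge2n}e(i).$$

So all partial sums are concave, and $D_*$ is concave with a corner at every dyadic point of $(1,2)$. It is therefore strictly concave. Consequently $D_*(x)/x$ has a unique maximizer $\xi(q)$, and by uniqueness $\xi$ is continuous on $(0,1/2]$.

As $q\to0$ we have $D_*(x)/q\to\|x\|/2$ uniformly, so $\xi(q)\to3/2$. At $q=1/2$, formula (2.3) gives $e(1)<0.065$ and $e(2)>0.047$. Then $D(5)/5>D(3)/3$, so $\xi(1/2)\neq3/2$. The range of $\xi$ thus contains an interval, and $\xi(q)$ is not dyadic for uncountably many $q$. ■

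## 3 The best pool sizes

### 3.1 A lower bound for the cost per specimen

**Lemma 1.** Optimal sizes exist, and every optimal size $m$ satisfies

$$\theta m\ge\ln\phi,\qquad\theta(m-1)\le2\ln\phi. \tag{3.1}$$

*Proof.* If $t(N)>0$, then by (1.1) one of the two halves of $N$ has a smaller cost per specimen than $N$. This is the case for all large $N$, so the infimum (1.3) is attained. It also shows that $t(m)\le0$ if $m\ge2$. With $y=q^{(m-1)/2}$ this implies $y^2+y\ge1$, that is, $y\ge1/\phi$. Finally, $\mu(2m)\ge2\mu(m)$ means that $q^{2m}+q^m\le1$, that is, $q^m\le1/\phi$. ■

**Theorem 3.** For every $q\in(0,1)$,

$$\lambda(q)>\alpha_1(q)-\theta. \tag{3.2}$$

If $p\le(3-\sqrt5)/2$, then also $\lambda(q)<\alpha_1(q)-0.71\,\theta$.

*Proof.* The function $\psi(u):=\alpha_1(e^{-u})-1$ is concave by (1.2), and (2.1) reads

$$\alpha_1(q)-\frac{\mu(N)}N=\frac{D(N)+\psi(\theta N)}N. \tag{3.3}$$

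We have $\psi(\ln2)=0.538328\ldots$ and $\psi'(\ln2)=0.724632\ldots$. The tangent at $\ln2$ gives $\psi(u)\le0.0361+0.7247u$, which is at most $4u/5$ for $u\ge0.48$. By Lemma 1 and Theorem 1, the right-hand side of (3.3) at an optimal size is at most $p/5+4\theta/5<\theta$.

If $p\le(3-\sqrt5)/2$, then $\theta\le\ln\phi$, so some power of 2, say $N$, has $\theta N\in[\ln\phi,2\ln\phi]$. By (1.2), $\psi(u)/u$ takes the same value $0.718\ldots$ at both ends of this interval. By concavity it is no smaller in between. Now apply (3.3). ■

**Remark 1.** Since $\theta\sim p$ as $p\to0$, at low prevalence the best batching saves at most about one test per contaminated specimen, compared with a single very large batch of size $2^n$. Integrating [9, (2.17)] gives $\alpha_1(q)=\frac32p\log_2(1/p)+O(p)$. So, however the batches are chosen, the scheme needs asymptotically at least $3/2$ times the entropy bound, which binary splitting [1] approaches as $p\to0$.

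### 3.2 The three families

Let $\mathcal S$ be the set of positive integers at distance less than 1 from a number $c\,2^k/3$, with $c\in\{1,5,7\}$ and $k\ge0$:

$$\mathcal S=\{1,2,3,4,5,6,7,9,10,11,13,14,18,19,21,22,26,27,37,38,42,43,53,54,\dots\}. \tag{3.4}$$

Consecutive numbers $c\,2^k/3$ divide $[7/3,\infty)$ into the intervals

$$[x_1,x_2]=\left[2^k\left(b+\tfrac13\right),\,2^k\left(b'-\tfrac13\right)\right],\qquad(b,b')\in\{(1,2),(2,3),(3,5)\}. \tag{3.5}$$

Each of them satisfies $\frac87\le x_2/x_1\le\frac75$. The function $\mu$ is in general not concave on such an interval, but in the range that matters it lies above its chord.

**Lemma 2.** Let $[x_1,x_2]$ be as in (3.5), with $k\ge0$. Put $A=\lceil x_1\rceil$ and $B=\lfloor x_2\rfloor$, and suppose that $q^B\ge1/4$. Then every integer $N$ with $A<N<B$ satisfies

$$\mu(N)>\frac{(B-N)\mu(A)+(N-A)\mu(B)}{B-A}. \tag{3.6}$$

*Proof.* There is no such $N$ when $k=0$, so let $k\ge1$. Put $L=B-A$ and $z=\min(N-A,B-N)$. For a function $F$ let

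$$\Gamma[F]:=F(N)-\frac{(B-N)F(A)+(N-A)F(B)}L.$$

We must show that $\Gamma[\mu]>0$. Note that $A-x_1=x_2-B$, the common value being $2/3$ for even $k$ and $1/3$ for odd $k$. Also, $L$ is even.

*Step 1: estimating $\Gamma$.* Let $F$ be linear between consecutive integers. Call its left slope minus its right slope at $n$ the *drop* at $n$. Then $\Gamma[F]$ is the sum over $A<n<B$ of the drops, with weights

$$K(n)=(\min(n,N)-A)(B-\max(n,N))/L>0.$$

Set $d(n)=\min(n-A,B-n)$ and $g(n)=\frac12\min(z,d(n))$. Then $K(n)+K(A+B-n)=2g(n)$. Hence, if the drops are bounded below by numbers $\delta(n)$ satisfying $\delta(n)=\delta(A+B-n)$, we have

$$\Gamma[F]\ge\sum_{A<n<B}\delta(n)g(n). \tag{3.7}$$

Since $g(n)\ge z\,d(n)/L$,

$$\sum_ng(n)\ge\frac{zL}4,\qquad\text{and}\qquad\sum_{n\text{ even}}g(n)\ge\frac{zL}8\quad\text{if }A\equiv B\equiv2\pmod4. \tag{3.8}$$

*Step 2: two levels at a time.* Extend $\mu$ and $t$ to real arguments by linear interpolation, and let $Q$ be the linear interpolation of $n\mapsto q^n$. Then (1.1) becomes $\mu(x)=2\mu(x/2)+t(x)$ for $x\ge2$. Set $U(y):=t(y)+2t(y/2)$ for $y\ge4$. Iterating, we get on $[A,B]$

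$$\mu(x)=2^k\mu(x/2^k)+\sum_sU_s(x)+\mathbf 1_{\{k\text{ odd}\}}\,t(x),\qquad U_s(x):=s\,U(x/s), \tag{3.9}$$

where $s$ runs over those of $2^{k-2},2^{k-4},\dots$ which are at least 1.

The function $\mu$ is linear on $[1,2]$ and on $[2,3]$. It is concave on $[3,5]$, because (1.1) gives

$$\mu(3)+\mu(5)-2\mu(4)=-qp^2(1+q^2)<0. \tag{3.10}$$

So the first term of (3.9) has $\Gamma\ge0$.

Next, write $U=V+W$, where

$$V(y):=3-Q(y)-3Q(y/2)-2Q((y-2)/4).$$

The function $V$ is concave, and its drop at an integer $n\ge5$ is

$$p^2\left[q^{n-1}+\tfrac32q^{n/2-1}\mathbf 1_{\{n\text{ even}\}}+\tfrac12q^{(n-6)/4}\mathbf 1_{\{n\equiv2\ (\mathrm{mod}\ 4)\}}\right]. \tag{3.11}$$

Direct substitution gives, for integers $a\ge1$,

$$\begin{aligned}W(4a)&=pq^{a-1},&W(4a+1)&=\tfrac p2q^{a-1}(1-q^{a+1}),\\W(4a+2)&=0,&W(4a+3)&=\tfrac p2q^{a}(1-q^{a+1}).\end{aligned} \tag{3.12}$$

In particular $W\ge0$.

For a given $s$ in (3.9), put $P=x_1/s+\frac23$ and $R=x_2/s-\frac23$. As $2^k/s\in\{4,16,64,\dots\}$, these are integers with $P\le R$ and $P\equiv R\equiv2\pmod4$. Thus $W(P)=W(R)=0$. Write $\ell=R-P$ and $R=4a+2$. The inequality $x_2-x_1\ge x_2/8$ is equivalent to $a\le2\ell+2$. Hence (3.12) gives

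$$\max\{W(P-1),W(R+1)\}\le\tfrac p2(1-q^{a+1})\le p^2\left(\ell+\tfrac32\right). \tag{3.13}$$

*Step 3: the terms with $s\ge4$.* Here $sP-A=B-sR$ lies in $[s/2,s)$, so $\ell+1\le L/s$. On $[A,B]$ we have

$$U_s(x)\ge sV(x/s)+W(P-1)(sP-x)_++W(R+1)(x-sR)_+,$$

with equality at $A$ and $B$. We apply (3.7) to the right-hand side.

The drop of $sV(x/s)$ at $sn$, for $P\le n\le R$, is (3.11). There $q^n\ge w:=4^{-1/s}$ and $g(sn)\ge g(sP)=g(sR)$. The other two terms have negative drops only at $sP$ and $sR$, and these are bounded by (3.13). Therefore

$$\Gamma[U_s]\ge p^2g(sP)\left[w(\ell+1)+\tfrac32w^{1/2}\left(\tfrac\ell2+1\right)+\tfrac12w^{1/4}\left(\tfrac\ell4+1\right)-2\ell-3\right].$$

At $w=1$ the bracket would equal $-\ell/8$. Since $w^r\ge1-r(\ln4)/s$, it is at least $-(\ell+1)\left(\frac18+\frac{15\ln4}{8s}\right)$. Using $g\le z/2$ and $\frac{15}{16}\ln4<\frac43$, we obtain

$$\Gamma[U_s]\ge-p^2zL\left(\frac1{16s}+\frac4{3s^2}\right).$$

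Over $s=4,16,\dots$ the expression in parentheses sums to $\frac1{48}+\frac4{45}<\frac18$. Over $s=8,32,\dots$ it sums to $\frac1{96}+\frac1{45}<\frac1{30}$. Hence

$$\sum_{s\ge4}\Gamma[U_s]\ge\begin{cases}-p^2zL/8,&k\text{ even},\\-p^2zL/30,&k\text{ odd}.\end{cases} \tag{3.14}$$

*Step 4: even $k$.* Only the term $s=1$ remains. For it $P=A$ and $R=B$, so $\Gamma[W]\ge0$. By (3.11), the drops of $V$ are at least $p^2\left(\frac14+\frac34\mathbf 1_{\{n\text{ even}\}}\right)$. Then (3.7) and (3.8) give

$$\Gamma[U_1]\ge p^2zL\left(\tfrac1{16}+\tfrac3{32}\right)>p^2zL/8.$$

Together with (3.14), this proves (3.6).

*Step 5: odd $k$.* Now $A$ and $B$ are odd. Write $t=t_0+E$, where $t_0(x)=1-Q(x)-Q((x-1)/2)$. Then $E(n)=0$ for odd $n$, while $E(n)=\frac p2q^{n/2-1}\ge p/4$ for even $n\le B$. If $k=1$, the sum in (3.9) is empty and $\Gamma[t]\ge\Gamma[t_0]>0$, as required.

Let $k\ge3$, and take $P,R$ for $s=2$. Then $A=2P-1$, $B=2R+1$ and $L\equiv2\pmod8$. The remaining part of (3.9) is

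$$t(x)+U_2(x)=\left[t_0(x)+2V(x/2)\right]+H(x),\qquad H(x):=E(x)+2W(x/2).$$

The function in brackets has drop at least $p^2/2$ at every integer between $A$ and $B$. At odd integers this comes from $t_0$, and at even integers from $2V(x/2)$. By (3.7) and (3.8), its contribution to $\Gamma$ is at least $p^2zL/8$.

We have $H(A)=W(P-1)$ and $H(B)=W(R+1)$. Both are at most $p/4$ by (3.13), since $a+1\le B/2$. So $\Gamma[H]\ge0$ if $N$ is even.

If $N$ is odd, then $z\ge2$ and $L\ge10$. Let $n$ be the odd one of $(N\pm1)/2$. Then $H(N)\ge W(n)$, and

$$0\le n-(P-1)\le N-A,\qquad0\le(R+1)-n\le B-N.$$

By (3.12), the values of $W$ at consecutive odd integers differ by at most $p^2/2$. Thus $H(N)-H(A)\ge-p^2(N-A)/4$ and $H(N)-H(B)\ge-p^2(B-N)/4$. It follows that

$$\Gamma[H]\ge-\frac{p^2(N-A)(B-N)}{2L}\ge-\frac{p^2z}2\ge-\frac{p^2zL}{20}.$$

For either parity of $N$, (3.14) now gives $\Gamma[\mu]\ge p^2zL\left(\frac18-\frac1{20}-\frac1{30}\right)>0$. ■

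**Theorem 4.** For every $q\in(0,1)$, each optimal size belongs to $\mathcal S$, and no power of 2 larger than 2 is optimal. Consequently, with $\nu=(\ln\phi)/\theta$,

$$\lambda(q)=\min\left\{\mu(m)/m:\ m\in\mathcal S,\ \nu\le m\le2\nu+1\right\}, \tag{3.15}$$

and this minimum involves at most eight sizes.

*Proof.* Suppose that an optimal size $m$ is not in $\mathcal S$. Then $A<m<B$ for one of the intervals (3.5). By Lemma 1,

$$\theta B\le\tfrac75\theta A\le\tfrac75\theta(m-1)\le\tfrac{14}5\ln\phi<\ln4,$$

so Lemma 2 applies. Since $\mu(A)\ge\lambda(q)A$ and $\mu(B)\ge\lambda(q)B$, it gives $\mu(m)>\lambda(q)m$, a contradiction. In the same way (3.10) excludes $m=4$. For $n\ge3$, the nearest numbers $c\,2^k/3$ to $2^n$ are at distance $2^n/6>1$, so $2^n\notin\mathcal S$.

Formula (3.15) now follows from Lemma 1. The sizes in it lie in $[n,2n+1]$, where $n=\lceil\nu\rceil$. For $n\le14$ the bound eight can be read from (3.4). For $n\ge15$, the interval $(n-1,2n+2)$ contains at most four of the numbers $c\,2^k/3$, because five consecutive ones span a ratio of at least $16/7$. ■

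**Example 1.** For $p=0.01$ the candidates in (3.15) are 53, 54, 74, 75, 85 and 86. Evaluating (1.1) shows that the optimal size is 75, with $\lambda(0.99)\approx0.0980$.

### 3.3 The behavior of the optimal size as $p$ decreases

**Theorem 5.** Let $0<p'<p<1$. If $m$ is optimal for $p$ and $m'$ is optimal for $p'$, then $m'\ge m$.

*Proof.* Suppose that $m'<m$, and put $G(N):=\mu(N)-p\,\partial_p\mu(N)$. By Lemma 1, the inequality $\theta(m-1)\le2\ln\phi$ holds for all prevalences in $[p',p]$. Lemma A1 of the Appendix then gives $G(m)/m<G(m')/m'$ on this interval. Since $\partial_p[\mu(N)/p]=-G(N)/p^2$, the quantity

$$\frac1p\left[\frac{\mu(m)}m-\frac{\mu(m')}{m'}\right]$$

is strictly increasing on $[p',p]$. But it is nonnegative at the left end and nonpositive at the right end, a contradiction. ■

**Theorem 6.** (i) For each $c\in\{1,5,7\}$ and every sufficiently large $k$, there is a $p$ for which every optimal size is within distance 1 of $c\,2^k/3$.

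(ii) For any choice $m(p)$ of optimal sizes, the limit points of $p\,m(p)$ as $p\to0$ lie in $[\ln\phi,2\ln\phi]$, and

$$\limsup_{p\to0}p\,m(p)\ge\tfrac75\liminf_{p\to0}p\,m(p).$$

In particular, $m(p)$ is not asymptotic to a constant times $1/p$.

*Proof.* (i) Take $\theta=\tau2^{-k}$, with $\tau\in\{0.48,0.60,0.78\}$. By Lemma 1 and Theorem 4, for large $k$ every optimal size is within distance 1 of $2^ky$, where $y$ is one of the three values which have an entry in the row of $\tau$ in Table 1. By Proposition A1 of the Appendix, this entry is the limit of $\mu(N)/(\theta N)-3k/2$ for such sizes. The smallest entries of the three rows belong to $y=4/3$, $7/6$ and $5/6$, which represent the three families.

**Table 1:** *Values of $\gamma(y)+\Phi(\tau y)$ (see Proposition A1), with error below $0.002$.*

| | $y=2/3$ | $y=5/6$ | $y=7/6$ | $y=4/3$ | $y=5/3$ |
|---|---|---|---|---|---|
| $\tau=0.48$ | | | 1.370 | **1.353** | 1.387 |
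| $\tau=0.60$ | | 0.932 | **0.875** | 0.887 | |
| $\tau=0.78$ | 0.334 | **0.319** | 0.350 | | |

(ii) The first assertion follows from Lemma 1. By Theorems 4 and 5, for each $k\ge3$ there is a prevalence at which $m(p)$ jumps from at most $\frac56 2^k+1$ to at least $\frac76 2^k-1$. These prevalences tend to 0, which gives the second assertion. ■

**Open Question.** Theorem 6 does not distinguish between the floor and the ceiling of $c\,2^k/3$. Exactly which elements of $\mathcal S$ are optimal for some $p$?

## 4 Appendix

Here we prove the two statements used in Subsection 3.3.

**Lemma A1.** Let $G(N)=\mu(N)-p\,\partial_p\mu(N)$. If $\theta N\le2\ln\phi$, then $G(N+1)/(N+1)<G(N)/N$.

*Proof.* Put $Z(N):=1+NG(N+1)-(N+1)G(N)$. We must show that $Z(N)<1$. Let

$$\omega(n):=1-q^n-npq^{n-1},$$

the probability that at least two of $n$ specimens are contaminated. It satisfies $\omega(n+1)-\omega(n)=np^2q^{n-1}$ and $\omega(n)\ge\binom n2p^2q^{n-1}$. The sequence $G-1$ vanishes at 1 and obeys (1.1) with $\omega(N)+\omega(\lfloor N/2\rfloor)$ in place of $t(N)$. Hence $Z(1)=p^2$ and, for $N\ge2$ and $a=\lfloor N/2\rfloor$,

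$$Z(N)=2Z(a)+I+J, \tag{4.1}$$

where

$$I=q^N\left(1+\frac{Np}q+\frac{N^2p^2}q\right)-1,\qquad J=\mathbf 1_{\{N\text{ odd}\}}Nap^2q^{a-1}-\omega(a).$$

Let $F(u)=\frac74u^2-0.72u^3$. We show by induction that $Z(N)\le F(u)$ whenever $u:=\theta N\le1$. This suffices, since $F$ increases on $[0,1]$ and $F(2\ln\phi)<0.98$.

For $N=1$ we have $p^2\le\theta^2\le F(\theta)$. For $N\ge2$ we have $\theta\le1/2$, so $p/q\le\theta+0.6\theta^2$ and $p^2/q\le\theta^2(1+0.1\theta)$. Therefore

$$I\le I_0(u)+0.7\,\theta ue^{-u},\qquad I_0(u):=(1+u+u^2)e^{-u}-1=u^2\int_0^1v(1-uv)e^{-uv}\,dv.$$

The function $I_0(u)/u^2+\frac38e^{-u/2}$ is convex on $[0,1]$. It equals $7/8$ at 0 and is below $0.335$ at 1. Hence

$$I_0(u)+\tfrac38u^2e^{-u/2}\le\tfrac78u^2-0.54u^3=F(u)-2F(u/2). \tag{4.2}$$

If $N$ is even, then $J\le0$. Also $\theta\le u/2$, so $0.7\,\theta ue^{-u}\le\frac38u^2e^{-u/2}$. The claim follows from (4.1) and (4.2).

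If $N$ is odd, then

$$J\le\tfrac32a(a+1)p^2q^{a-1}\le\tfrac38u^2e^{-u/2}(1+0.1\theta)e^{\theta/2}\le\tfrac38u^2e^{-u/2}(1+\theta).$$

Since $0.7e^{-u}+\frac38u\le0.7$ on $[0,1]$, (4.2) gives $I+J\le F(u)-2F(u/2)+0.7\,\theta u$. On the other hand, $\theta a=(u-\theta)/2\ge u/3$, and $F'(v)\ge2.4v$ on $[0,1/2]$. Thus $2Z(a)\le2F(\theta a)\le2F(u/2)-0.8\,\theta u$, and (4.1) completes the induction. ■

**Proposition A1.** Fix $\tau>0$ and $y=2^iy_0$, where $i\in\mathbb Z$ and $y_0\in\{\frac43,\frac53,\frac73\}$. If $\theta=\tau2^{-k}$ and $N=2^ky+O(1)$, then

$$\frac{\mu(N)}{\theta N}-\frac{3k}2\to\gamma(y)+\Phi(\tau y),\qquad k\to\infty. \tag{4.3}$$

Here $\gamma(\frac43)=\frac12$, $\gamma(\frac53)=1$, $\gamma(\frac73)=\frac{12}7$, $\gamma(2y)=\gamma(y)+\frac32$, and

$$\Phi(u)=\frac1u-\sum_{r\ge2}\frac{(-1)^r(1+2^{-r})}{r!\,(1-2^{1-r})}u^{r-1}=\frac1u-\frac{5u}4+\frac{u^2}4-\frac{17u^3}{336}+\frac{11u^4}{1200}-\cdots. \tag{4.4}$$

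*Proof.* Let $\eta(v)=e^{-v}-1+v$, so that $0\le\eta(v)\le v^2/2$ for $v\ge0$. Unfolding (1.1) gives

$$\mu(N)=1+\theta f(N)-\sum_n\left[\eta(\theta n)+\eta(\theta\lfloor n/2\rfloor)\right],\qquad f(N):=\sum_n\left(n+\lfloor n/2\rfloor\right), \tag{4.5}$$

where both sums run over the nodes of size $n\ge2$ in the full halving tree of $N$.

Put $u=\tau y$. The nodes at depth $j$ have sizes within 1 of $N/2^j$. Their contribution to the first sum is $O(2^{-j})$, uniformly in $k$, and it tends to $2^j[\eta(u/2^j)+\eta(u/2^{j+1})]$. By dominated convergence and the Taylor series of $\eta$, we get $[\mu(N)-\theta f(N)]/(\theta N)\to\Phi(u)$.

The linear interpolation of $f$ has $f(1)=0$, $f(2)=3$, $f(3)=7$, and

$$f(2x)=2f(x)+3x-\|x\|,\qquad x\ge1.$$

For $x=2^jy_0$ with $j\ge0$ we have $\|x\|=1/3$. So $(f(x)-\frac13)/x$ increases by exactly $3/2$ when $x$ is doubled, and its value at $y_0$ is $\gamma(y_0)$. The same recursion shows that the slope of $f$ at $x$ is $O(\log x)$. Hence $f(N)/N=\gamma(y)+3k/2+o(1)$, which proves (4.3). ■

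For $0<u\le1$ the series in (4.4) alternates with decreasing terms, so the terms displayed there determine $\Phi(u)$ to within $0.0015$. This is enough to check the comparisons in Table 1.
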